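\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{The Condition Number and the Sample Complexity\\ of Learning Log-Concave Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
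\maketitle

\begin{abstract}
Log-concave distributions are a standard model in high-dimensional learning. Learning a general one in total variation takes exponentially many samples in the dimension $d$, while well-conditioned ones need far fewer. We ask how the sample complexity passes from one regime to the other as the condition number $\kappa$ grows. For $2\le\kappa\le d$ and accuracy $\epsilon$, it is governed by the single quantity $s=\sqrt{\kappa d}/\epsilon$. When $s\le d$, we prove that $\exp(cs)$ samples are necessary and $\exp(Cs\log(ed/s))$ are sufficient. When $s\ge d$, the logarithm of the sample complexity has order $d\log(1+s/d)$. In particular, at any small fixed accuracy, subexponentially many samples suffice if and only if $\kappa=o(d)$. The lower bound uses a Poisson field of overlapping bumps whose positive curvature exceeds its negative curvature by a factor $\kappa$. The upper bound rests on a stability estimate: a distribution in the class is determined, to accuracy $\epsilon$, by the Hermite coefficients of degree $O(s)$ of its optimal transport map from the Gaussian.
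\end{abstract}

\section{Introduction}

Log-concave densities $p=e^{-V}$ on $\R^d$ form one of the basic nonparametric families in statistics and machine learning. In optimization and sampling, the difficulty of such a density is usually measured by its condition number $\kappa$, defined after rescaling by
\begin{equation}\label{eq:class}
I\preceq\nabla^2V\preceq\kappa I .
\end{equation}
The joint dependence of computational cost on $\kappa$ and $d$ has been studied extensively; see \cite{chewi}. We study the statistical counterpart: how many independent samples are needed to learn a density satisfying \eqref{eq:class}?

In fixed dimension, log-concave density estimation is well understood. Following \cite{kimsamworth,dks}, Kur, Dagan and Rakhlin \cite{kdr} showed that the minimax rate in total variation is $n^{-2/(d+4)}$, up to logarithms and factors depending on $d$. Those factors dominate when $d$ is large. Goyal and Rademacher \cite{goyal} proved that learning the uniform distribution on a convex body to fixed accuracy takes $\exp(\Omega(\sqrt d))$ samples, and \cite{kdr} improved this to $\exp(\Omega(d))$. These hard instances have discontinuous densities, so their condition number is infinite.

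Regularity can change the dependence on the dimension. Bizeul and Klartag \cite{bk} obtained minimax rates for Lipschitz regression under the Gaussian and other log-concave measures at subexponential sample sizes. The work closest to ours is the recent preprint \cite{easier}. For a class of smooth laws, it finds that learning in total variation at constant error takes $d^{\Theta(\sqrt d)}$ samples. Its lower bound is attained by strongly log-concave perturbations of the Gaussian built from random fields.

These results describe the two ends of the scale. To our knowledge, the behavior in between has remained open, including the size of $\kappa$ at which the exponential cost returns. Assumption \eqref{eq:class} allows the Hessian to have Hilbert--Schmidt norm $\kappa\sqrt d$, which suggests an exponent $\kappa\sqrt d$ and a threshold at $\kappa\approx\sqrt d$. We show that the exponent is $\sqrt{\kappa d}$, up to a logarithm, and that the threshold is at $\kappa\approx d$.

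Let $N(d,\kappa,\epsilon)$ be the number of samples needed to learn every density satisfying \eqref{eq:class} to total variation error $\epsilon$. Section \ref{sec:def} gives the formal definition.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,\epsilon_0>0$ with the following property. For all $2\le\kappa\le d$ and $0<\epsilon\le\epsilon_0$, with $s=\sqrt{\kappa d}/\epsilon$,
\[
c\,d\log\Big(1+\frac sd\Big)\;\le\;\log N(d,\kappa,\epsilon)\;\le\;
C\Big[d\log\Big(1+\frac sd\Big)+s\log\Big(1+\frac ds\Big)\Big].
\]
\end{theorem}

The two sides agree up to a constant factor when $s\ge d$, and up to a factor $O(\log(ed/s))$ when $s\le d$. Since $N$ is nondecreasing in $\kappa$, this locates the threshold with no logarithmic loss.

\begin{corollary}
Fix $0<\epsilon\le\epsilon_0$ and let $\kappa_d\ge2$ be any sequence. Then $N(d,\kappa_d,\epsilon)=e^{o(d)}$ if and only if $\kappa_d=o(d)$. If $\kappa_d=d^{\alpha}$ with $0<\alpha\le1$, then
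\[
N(d,\kappa_d,\epsilon)=\exp\big(d^{(1+\alpha)/2+o(1)}\big).
\]
\end{corollary}

Theorem \ref{thm:main} combines two contributions.

\paragraph{Lower bounds.}
A perturbation of the Gaussian potential that respects \eqref{eq:class} may have positive curvature of order $\kappa$, but negative curvature only of order one. We use the whole of this asymmetric range by superposing bump functions on random balls, with about $d/\kappa$ balls covering each point. The resulting bound applies to all estimators, including randomized and improper ones.

\paragraph{Upper bounds.}
We encode a density by its optimal transport map from the standard Gaussian. If two such maps have the same Hermite coefficients of degree less than $m$, where $m\ge\kappa$, we show that the symmetrized Kullback--Leibler divergence between the densities is at most $8\kappa d/m^2$. This gives a small cover of the class and an estimator with a guarantee in Kullback--Leibler divergence.

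\subsection{Outline}

Section \ref{sec:lower} proves the lower bound from three lemmas on random fields, which are established in Appendix \ref{app:lower}. Section \ref{sec:upper} proves the upper bound from two lemmas on transport maps, which are established in Appendix \ref{app:upper}. Section \ref{sec:conclusion} concludes. Appendix \ref{app:facts} fixes notation and states the published results that we use, labeled (F1)--(F5).

\section{Lower sample complexity bounds}\label{sec:lower}

We first define the learning problem and state the bound. We then describe the hard instances and show that they cannot be learned from few samples.

\subsection{The learning problem}\label{sec:def}

Let $\cP_{d,\kappa}$ be the set of probability densities $p=e^{-V}$ on $\R^d$ for which $V-|\cdot|^2/2$ and $\kappa|\cdot|^2/2-V$ are convex. All Hessian bounds below, including \eqref{eq:class}, are meant in this sense. An estimator is a measurable, possibly randomized, map from $n$ points of $\R^d$ to a probability measure $\hat p$. We define $N(d,\kappa,\epsilon)$ as the least $n$ for which some estimator satisfies
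\[
\Prob_{X_1,\dots,X_n\sim p}\big(\TV(\hat p,p)\le\epsilon\big)\ge\tfrac23
\qquad\text{for all }p\in\cP_{d,\kappa}.
\]

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C,\epsilon_0>0$ such that, for $2\le\kappa\le d$ and $0<\epsilon\le\epsilon_0$,
\[
N(d,\kappa,\epsilon)\ge\frac{c}{d^2}\Big(1+\frac c\epsilon\sqrt{\frac\kappa d}\Big)^{d/2}-C\log\frac1\epsilon .
\]
\end{theorem}

\begin{remark}
This implies the lower bound of Theorem \ref{thm:main}. We may assume $c\le1$. Put $\Lambda=\frac d2\log(1+cs/d)$. The inequality $\log(1+uz)\ge u\log(1+z)$, valid for $u\in[0,1]$ and $z\ge0$, gives
\[
\Lambda\ge\frac{cd}2\log\Big(1+\frac sd\Big)
\qquad\text{and}\qquad
\Lambda\ge\frac{\sqrt d}2\log\Big(1+\frac c\epsilon\Big).
\]
After decreasing $\epsilon_0$, the second estimate yields $e^{\Lambda/2}\ge c^{-1}d^2(1+C\log(1/\epsilon))$ for all $d\ge2$. Hence $N\ge e^{\Lambda/2}$, and the first estimate gives the claim.
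\end{remark}

\subsection{A random field with asymmetric curvature}

Fix $d\ge2$ and $M\in[1,d]$. Let $\lambda$ be the multiple of Lebesgue measure that gives mass $M$ to a ball of radius $\sqrt d$. Let $\Xi$ be a Poisson process on $\R^d$ with intensity $\lambda$. Define
\[
\ell_\xi(x)=\frac{d-|x-\xi|^2}{2},\qquad
h(t)=\int_{-\infty}^t\min(u_+,1)\,du,\qquad
Z(x)=\sum_{\xi\in\Xi}h(\ell_\xi(x)).
\]
The function $h$ is convex, vanishes for $t\le0$, and satisfies $0\le h'\le1$, $0\le h''\le1$ and $h(t)\le t_+$. The term with center $\xi$ is supported in $B(\xi,\sqrt d)$. The field $Z$ is therefore nonnegative, stationary and continuously differentiable. We write $\bar Z=\E Z(x)$.

Our first lemma shows that $Z(x)$ fluctuates on the scale $\sqrt M$.

\begin{lemma}\label{lem:moments}
For every $x\in\R^d$ and $\eta\ge0$,
\[
\bar Z\le M,\qquad \Var Z(x)\le2M,\qquad \E e^{-\eta(Z(x)-\bar Z)}\le e^{\eta^2M}.
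\]
There is an absolute constant $c_0\in(0,1]$ such that $\Prob(|Z(x)-t|>\sqrt M/16)\ge c_0$ for all $t\in\R$.
\end{lemma}

The Hessian of one bump is
\[
h''(\ell_\xi(x))\,(x-\xi)(x-\xi)^{\top}-h'(\ell_\xi(x))\,I .
\]
At a typical point, about $M$ bumps are active. Their negative parts add up to about $-MI$. Their positive parts have rank one, norm about $d$ and random directions, so their sum has norm of order $d$. The next lemma gives a global form of these two bounds. Given a constant $C_0$, call $x$ \emph{regular} if
\begin{equation}\label{eq:regular}
-\frac{C_0M}2|y-x|^2\le Z(y)-Z(x)-\ip{\nabla Z(x)}{y-x}\le\frac{C_0d}2|y-x|^2
\qquad\text{for all }y\in\R^d.
\end{equation}

\begin{lemma}\label{lem:regular}
For every $A\ge1$ there is $C_0$, depending only on $A$, such that each fixed $x\in\R^d$ is regular with probability at least $1-e^{-AM}$.
\end{lemma}

The field can be repaired at the remaining points.

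\begin{lemma}\label{lem:extension}
There is a random function $\tilde Z\ge0$ on $\R^d$ that equals $Z$ at every regular point and satisfies $-C_0M\,I\preceq\nabla^2\tilde Z\preceq C_0d\,I$.
\end{lemma}

\begin{remark}
Hard convex instances made of many random constraints go back to Nazarov \cite{nazarov}, and were used for learning in \cite{kos}. There, a typical point violates a bounded number of hard constraints. Here it meets $M$ weak ones, and the choice $M=d/\kappa$ sets the condition number.
\end{remark}

\subsection{Proof of Theorem \ref{thm:lower}}

We perturb a Gaussian by a small multiple of $\tilde Z$. Each sample from the resulting density has a bounded likelihood ratio against the Gaussian. On the other hand, the density is extremely unlikely to be close to any fixed guess. A change of measure compares these two facts.

\begin{proof}
\textbf{Step 1: the hard instances.}
Fix the absolute constants
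\[
\theta=c_0/30,\qquad A=2\log(1/\theta),\qquad K=2/\theta,
\]
and take $C_0$ from Lemma \ref{lem:regular}. Set
\[
M=\frac d\kappa,\qquad a=\frac{128\,e^{K+4}}{\theta}\,\epsilon,\qquad
\eta=\frac a{\sqrt M},\qquad
\beta=\frac1{4C_0\eta M}=\frac1{4C_0a}\sqrt{\frac\kappa d}.
\]
Choose $\epsilon_0$ so that $a\le1$. Then $\eta\le1$ as well. Let $\mu=\mathsf N(0,\beta I)$, and define a random probability measure $p_\Xi$ by
\[
\frac{dp_\Xi}{d\mu}=e^{-f-t},\qquad f=\eta(\tilde Z-\bar Z),\qquad t=\log\int e^{-f}d\mu .
\]
By Lemma \ref{lem:extension}, the Hessian of its potential lies between $\frac3{4\beta}I$ and $\frac{1+\kappa/4}{\beta}I$. Since $\kappa\ge2$, we have $1+\kappa/4\le3\kappa/4$. Dilation by the fixed factor $\sqrt{3/(4\beta)}$ therefore maps every $p_\Xi$ into $\cP_{d,\kappa}$. Dilation preserves total variation, so it suffices to bound the number of samples needed to learn all the measures $p_\Xi$.

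\textbf{Step 2: most balls have small mass.}
Put $w(\xi)=\mu(B(\xi,\sqrt d))$. The intersection of $B(x,\sqrt d)$ and $B(y,\sqrt d)$ lies in a ball of squared radius $(d-|x-y|^2/4)_+$. Its $\lambda$-measure is thus at most $Me^{-|x-y|^2/8}$. By Fubini's theorem,
\begin{equation}\label{eq:overlap}
\int w^2\,d\lambda\le M\iint e^{-|x-y|^2/8}\,d\mu(x)\,d\mu(y)=M\rho,
\qquad\rho:=(1+\beta/2)^{-d/2}.
\end{equation}
Let $\delta=M\rho/\theta^2$, and call a center $\xi$ \emph{heavy} if $w(\xi)>\delta$. Let $H$ be the union of the balls $B(\xi,\sqrt d)$ over heavy $\xi\in\Xi$. Then
\[
\E\mu(H)\le\int_{\{w>\delta\}}w\,d\lambda\le M\rho/\delta=\theta^2 .
\]
Let $Z_0$ be the sum defining $Z$ with the heavy centers omitted. It equals $Z$ outside $H$.

\textbf{Step 3: a good event.}
Let $F$ be the union of $H$, the set of points that are not regular, and the set $\{\eta|Z-\bar Z|>K\}$. Each of these has expected $\mu$-measure at most $\theta^2$. For the second set this is Lemma \ref{lem:regular}. For the third it is Chebyshev's inequality, since $2\eta^2M/K^2\le\theta^2$. Hence $\Prob(\mu(F)>\theta)\le3\theta\le1/10$.

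Since $\tilde Z\ge0$, we have $f\ge-M$ everywhere. Splitting into regular and other points, Lemmas \ref{lem:moments} and \ref{lem:regular} give
\[
\E e^{t}\le e^{a^2}+e^{M}e^{-AM}\le4 .
\]
Thus $\Prob(t>4)\le1/10$, and the event $\cE=\{\mu(F)\le\theta,\ t\le4\}$ has probability at least $4/5$.

Outside $F$ we have $|f|\le K$. On $\cE$ it follows that $t\ge-K-1$, and so
\begin{equation}\label{eq:ratio}
\frac{dp_\Xi}{d\mu}\le e^{M+K+1}\ \text{ everywhere},\qquad
\frac{dp_\Xi}{d\mu}\ge e^{-K-4}\ \text{ outside }F .
\end{equation}

\textbf{Step 4: a fixed guess is rarely accurate.}
We claim that every deterministic probability measure $q$ satisfies
\begin{equation}\label{eq:smallball}
\Prob\big(\cE\cap\{\TV(p_\Xi,q)\le\epsilon\}\big)\le\frac Ca\,e^{-\theta/\delta}.
\end{equation}
Let $r$ be the $\mu$-density of the absolutely continuous part of $q$. Choose a grid $t_1,\dots,t_J$ of mesh at most $a/32$ in $[-K-1,4]$, with $J\le C/a$. Define deterministic functions $g_j=\bar Z-(\log r+t_j)/\eta$, with $g_j=0$ where $r=0$. Put
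\[
\Phi_j=\mu\big\{x:|Z_0(x)-g_j(x)|>\sqrt M/16\big\}.
\]

Suppose that $\cE$ holds and $\TV(p_\Xi,q)\le\epsilon$. Then $\int|e^{-f-t}-r|\,d\mu\le2\epsilon$, so $|e^{-f-t}-r|\le2\epsilon/\theta$ outside a set $F'$ with $\mu(F')\le\theta$. Outside $F\cup F'$, the lower bound in \eqref{eq:ratio} gives $|re^{f+t}-1|\le a/64$, and hence
\[
|\log r+f+t|\le a/32 .
\]
At these points we also have $f=\eta(Z_0-\bar Z)$. If $t_j$ is the grid point nearest to $t$, then $|Z_0-g_j|\le a/(16\eta)=\sqrt M/16$ there. Therefore $\Phi_j\le2\theta$ for some $j$.

For each fixed $j$, Lemma \ref{lem:moments} and Step 2 give $\E\Phi_j\ge c_0-\theta^2\ge29\theta$. Adding a point $\xi$ to $\Xi$ changes $\Phi_j$ by at most $w(\xi)\mathbf 1\{w(\xi)\le\delta\}$. This function is bounded by $\delta$. By \eqref{eq:overlap}, its square has $\lambda$-integral at most $\theta^2\delta$. The Poisson concentration inequality (F4), applied to $-\Phi_j$, yields
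\[
\Prob(\Phi_j\le2\theta)\le\Prob(\E\Phi_j-\Phi_j>\theta)
\le\exp\Big(-\frac{\theta}{2\delta}\log\Big(1+\frac1\theta\Big)\Big)\le e^{-\theta/\delta}.
\]
A union bound over $j$ proves \eqref{eq:smallball}.

\textbf{Step 5: change of measure.}
Let $\hat p$ learn every $p_\Xi$ from $n$ samples, to accuracy $\epsilon$ and with probability at least $2/3$. The upper bound in \eqref{eq:ratio} gives
\begin{align*}
\frac45\cdot\frac23
&\le\E\Big[\mathbf 1_{\cE}\;\Prob_{X_i\sim p_\Xi}\big(\TV(\hat p,p_\Xi)\le\epsilon\big)\Big]\\
&\le e^{n(M+K+1)}\,\E\Big[\mathbf 1_{\cE}\;\Prob_{X_i\sim\mu}\big(\TV(\hat p,p_\Xi)\le\epsilon\big)\Big].
\end{align*}
When the samples come from $\mu$, the output $\hat p$ is independent of $\Xi$. Conditioning on $\hat p$ and applying \eqref{eq:smallball}, we find
\[
n(M+K+1)\ge\frac{\theta^3}{M\rho}-\log\frac{2C}{a}.
\]
The theorem follows from $1\le M\le d$ and the definitions of $\rho$, $\beta$ and $a$.
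\end{proof}

\section{Upper sample complexity bounds}\label{sec:upper}

We now construct an estimator whose sample size depends on the same quantity $\sqrt{\kappa d}/\epsilon$. Two members of $\cP_{d,\kappa}$ can concentrate on very different regions of $\R^d$. We therefore compare them on a common Gaussian space, through their transport maps. Polynomial transport maps are an established way to represent distributions \cite{moselhy}. Our task is to bound the degree that is needed.

\paragraph{Setting.}
Let $\gamma=\mathsf N(0,I_d)$. For a Lipschitz vector field $u:\R^d\to\R^d$ with Jacobian $Du$, write
\[
\|u\|^2=\int|u|^2\,d\gamma,\qquad\|Du\|^2=\int\|Du\|_{\HS}^2\,d\gamma .
\]
Let $\Pi_m$ be the orthogonal projection in $L^2(\gamma;\R^d)$ onto polynomial vector fields of degree less than $m$. For $p=e^{-V}\in\cP_{d,\kappa}$, let $T_p$ be the Brenier map from $\gamma$ to $p$, and set
\[
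S_p=\nabla V\circ T_p .
\]
Thus $-S_p$ is the score of $p$, read on Gaussian space. By (F1), the matrix $DT_p$ is symmetric and satisfies $\kappa^{-1/2}I\preceq DT_p\preceq I$ almost everywhere.

\paragraph{Main result.}
The estimator is accurate in Kullback--Leibler divergence, and hence in total variation.

\begin{theorem}\label{thm:upper}
Let $2\le\kappa\le d$, $0<\epsilon\le1$ and $m=\lceil12\sqrt{\kappa d}/\epsilon\rceil$. There is an estimator using at most
\[
\frac{Cd}{\epsilon^2}\,\log\Big(\frac d\epsilon\Big)\binom{d+m}{d}
\]
samples such that, for every $p\in\cP_{d,\kappa}$, with probability at least $4/5$ we have $\KL(p\,\|\,\hat p)\le2\epsilon^2$ and $\TV(\hat p,p)\le\epsilon$.
\end{theorem}

\begin{remark}
This implies the upper bound of Theorem \ref{thm:main}. Put $L(x)=d\log(1+x/d)+x\log(1+d/x)$. This function is increasing and concave, and $L(0+)=0$. The entropy bound for binomial coefficients and $m\le13s$ give $\log\binom{d+m}d\le L(m)\le13L(s)$. The prefactor is absorbed because $d/\epsilon\le s^2$ and $L(s)\ge\log(1+s)$.
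\end{remark}

\subsection{Stability in terms of low-degree coefficients}

The proof uses two lemmas. The first says that the score is smoother on Gaussian space than its Lipschitz constant suggests.

\begin{lemma}\label{lem:score}
Every $p\in\cP_{d,\kappa}$ satisfies $\|S_p\|^2\le\|DS_p\|^2\le\kappa d$.
\end{lemma}

The Lipschitz constant alone would give $\kappa^2d$. The gain comes from the fact that $T_p$ contracts in the directions where $V$ is strongly curved. This is expressed by Kolesnikov's inequality \cite{kolesnikov},
\[
\int\tr\big(DT_p\,\nabla^2V(T_p)\,DT_p\big)\,d\gamma\le d .
\]
Appendix \ref{app:upper} gives a short proof of the lemma along the same lines.

The second lemma introduces a quantity that controls both the divergence between two densities and the derivative of the difference between their maps.

\begin{lemma}\label{lem:pairing}
For $p,q\in\cP_{d,\kappa}$, put $u=T_p-T_q$ and $\Delta=\int\ip{S_q-S_p}{u}\,d\gamma$. Then
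\[
\|Du\|^2\le\Delta,\qquad
\KL(p\,\|\,q)+\KL(q\,\|\,p)\le\Delta+\kappa\|u\|^2 .
\]
\end{lemma}

Together they give the stability estimate.

\begin{proposition}\label{prop:stability}
Let $p,q\in\cP_{d,\kappa}$ and let $m\ge\kappa$ be an integer. If $\|\Pi_m(T_p-T_q)\|\le\delta$, then
\[
\KL(p\,\|\,q)+\KL(q\,\|\,p)\le\frac{8\kappa d}{m^2}+8\sqrt{\kappa d}\,\delta+\kappa\delta^2 .
\]
\end{proposition}

\begin{proof}
Let $u$ and $\Delta$ be as in Lemma \ref{lem:pairing}. Put $v=S_q-S_p$ and $R=2\sqrt{\kappa d}$. By Lemma \ref{lem:score}, both $\|v\|$ and $\|Dv\|$ are at most $R$. Split the inner product defining $\Delta$ into low and high degrees, and apply the Hermite tail bound (F2) to both high-degree factors:
\begin{align*}
\Delta&\le\|\Pi_mv\|\,\|\Pi_mu\|+\|v-\Pi_mv\|\,\|u-\Pi_mu\|\\
&\le R\delta+\frac Rm\|Du\|
\;\le\;R\delta+\frac Rm\sqrt\Delta
\;\le\;R\delta+\frac{R^2}{2m^2}+\frac\Delta2 .
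\end{align*}
Hence $\Delta\le2R\delta+R^2/m^2$. Also $\|u\|^2\le\delta^2+\|Du\|^2/m\le\delta^2+\Delta/m$. Since $m\ge\kappa$, Lemma \ref{lem:pairing} bounds the symmetrized divergence by $2\Delta+\kappa\delta^2$, which gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
\textbf{Step 1: a finite cover.}
Let $\cP'$ consist of those $p\in\cP_{d,\kappa}$ whose mean has squared norm at most $10d$. By (F2) with $m=1$, a random vector $X\sim p\in\cP_{d,\kappa}$ satisfies
\begin{equation}\label{eq:variance}
\E|X-\E X|^2\le\|DT_p\|^2\le d .
\end{equation}
The fields $\Pi_mT_p$ with $p\in\cP'$ therefore lie in a ball of radius $\sqrt{11d}$, in a Euclidean space of dimension at most $d\binom{d+m}d$.

Put $\delta=\epsilon^2/(400d)$. Choose a maximal set $\cN\subset\cP'$ whose fields $\Pi_mT_q$ are pairwise more than $\delta$ apart. Comparing volumes gives
\begin{equation}\label{eq:cover}
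\log|\cN|\le d\binom{d+m}d\log\Big(1+\frac{2\sqrt{11d}}\delta\Big)\le Cd\binom{d+m}d\log\frac d\epsilon .
\end{equation}
We have $m\ge\kappa$ because $\kappa\le d$. By maximality and Proposition \ref{prop:stability}, every $p\in\cP'$ has some $q\in\cN$ with
\[
\KL(p\,\|\,q)\le\frac{\epsilon^2}{18}+\frac{\epsilon^2}{50}+\frac{\epsilon^2}{400^2}\le\frac{\epsilon^2}{10}.
\]

\textbf{Step 2: aggregation.}
We use the averaged Bayes predictor of Yang and Barron \cite{yangbarron}. Let $Q=|\cN|^{-1}\sum_{q\in\cN}q^{\otimes n}$. Let $\hat p_i$ be the conditional density under $Q$ of the $i$-th point, given that the earlier points are $X_1,\dots,X_{i-1}$. Set $\hat p=\frac1n\sum_{i=1}^n\hat p_i$. For $p\in\cP'$, convexity and the chain rule give
\[
\E\,\KL(p\,\|\,\hat p)\le\frac1n\sum_{i=1}^n\E\,\KL(p\,\|\,\hat p_i)
=\frac1n\KL(p^{\otimes n}\,\|\,Q)\le\frac{\log|\cN|}n+\frac{\epsilon^2}{10}.
\]
The last step uses $Q\ge|\cN|^{-1}q^{\otimes n}$ for each $q\in\cN$. Take $n=1+\lceil10\epsilon^{-2}\log|\cN|\rceil$. By Markov's inequality, $\KL(p\,\|\,\hat p)\le2\epsilon^2$ with probability at least $9/10$.

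\textbf{Step 3: unknown mean.}
For general $p\in\cP_{d,\kappa}$, draw one more sample $X_0$ and subtract it from the others. By \eqref{eq:variance}, the translated density belongs to $\cP'$ with probability at least $9/10$. Apply Step 2 conditionally on $X_0$, and translate the estimate back. The total failure probability is at most $1/5$. Pinsker's inequality gives the bound in total variation, and \eqref{eq:cover} gives the sample size.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined how the condition number enters the sample complexity of learning a log-concave distribution, up to one logarithmic factor in the exponent. At small fixed accuracy the exponent grows like $\sqrt{\kappa d}$, and it becomes linear in $d$ exactly when $\kappa$ is of order $d$. Convexity accounts for the square root in both bounds. In the lower bound it limits the number of overlapping bumps to $d/\kappa$. In the upper bound it reduces the Dirichlet energy of the transported score from $\kappa^2d$ to $\kappa d$.

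Two questions remain. First, our exponents differ by a factor $\log(ed/s)$ when $s$ is much smaller than $d$. The result of \cite{easier} indicates that such a factor is needed for bounded $\kappa$, and we do not know whether it persists as $\kappa$ grows. Second, our estimator aggregates over a large cover and is not computationally efficient. We do not know whether the same sample size can be attained in time polynomial in the number of samples.

\appendix

\section{Notation and standard results}\label{app:facts}

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed Euclidean ball, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm and $t_+=\max(t,0)$. Total variation is $\TV(p,q)=\sup_E|p(E)-q(E)|$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\paragraph{(F1) Transport maps \cite{brenier,caffarelli}.}
Let $e^{-U}$ and $e^{-W}$ be probability densities on $\R^d$ with finite second moments. There is an almost everywhere unique gradient of a convex function that pushes the first to the second, called the Brenier map. Its inverse is the Brenier map in the other direction. If $\nabla^2U\preceq bI$ and $\nabla^2W\succeq aI$ with $a,b>0$, the map is $\sqrt{b/a}$-Lipschitz. For our potentials, this follows from the smooth case by mollification, which preserves the Hessian bounds, and by stability of Brenier maps.

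In particular, for $p\in\cP_{d,\kappa}$, the map $T_p$ is $1$-Lipschitz and its inverse is $\sqrt\kappa$-Lipschitz. The chain rule and the change of variables formula therefore apply to $T_p$.

\paragraph{(F2) Hermite tails.}
If a Lipschitz vector field has Hermite expansion $u=\sum_ku_k$, with $u_k$ of degree $k$, then $\|Du\|^2=\sum_kk\|u_k\|^2$. Hence $\|u-\Pi_mu\|^2\le\|Du\|^2/m$ for every integer $m\ge1$.

\paragraph{(F3) Smooth convex functions \cite{nesterov,rw}.}
If $V$ is convex with $L$-Lipschitz gradient, then
\[
\frac1{2L}|\nabla V(y)-\nabla V(x)|^2\le V(y)-V(x)-\ip{\nabla V(x)}{y-x}\le\frac L2|y-x|^2 .
\]
The convex conjugate of a proper, lower semicontinuous, $1/L$-strongly convex function is finite and has $L$-Lipschitz gradient.

\paragraph{(F4) Poisson processes \cite{lastpenrose,wu}.}
Let $\Xi$ be a Poisson process with intensity $\lambda$. For bounded measurable $\psi$ supported on a set of finite $\lambda$-measure,
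\[
\E\exp\Big(\sum_{\xi\in\Xi}\psi(\xi)\Big)=\exp\Big(\int(e^\psi-1)\,d\lambda\Big).
\]
In particular, the $j$-th cumulant of the sum is $\int\psi^j\,d\lambda$.

For a bounded functional $\Phi$ of $\Xi$, put $D_\xi\Phi=\Phi(\Xi\cup\{\xi\})-\Phi(\Xi)$. If $|D_\xi\Phi|\le b$ and $\int(D_\xi\Phi)^2\,d\lambda(\xi)\le v$ always hold, then \cite[Proposition 3.1]{wu} gives
\[
\Prob(\Phi-\E\Phi>r)\le\exp\Big(-\frac r{2b}\log\Big(1+\frac{br}v\Big)\Big),\qquad r>0 .
\]

\paragraph{(F5) The Gibbs variational inequality \cite{catoni}.}
For probability measures $\pi,\pi_0$ and a measurable function $Y\ge0$,
\[
\int Y\,d\pi\le\log\int e^Y\,d\pi_0+\KL(\pi\,\|\,\pi_0).
\]

\section{Estimates for the random field}\label{app:lower}

For every $x\in\R^d$ and $t\in\R$, scaling of volume gives
\begin{equation}\label{eq:tail}
\lambda\{\xi:\ell_\xi(x)\ge t\}=M(1-2t/d)_+^{d/2}\le Me^{-t}.
\end{equation}
By the layer cake formula, every nondecreasing $\varphi:\R\to[0,\infty)$ therefore satisfies
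\begin{equation}\label{eq:domination}
\int\varphi(\ell_\xi(x))\,d\lambda(\xi)\le M\int_\R\varphi(t)e^{-t}\,dt .
\end{equation}

\subsection{Proof of Lemma \ref{lem:moments}}

\begin{proof}
Write $Z=Z(x)$ and $\sigma^2=\Var Z$. By (F4), \eqref{eq:domination} and $h(t)\le t_+$, the $j$-th cumulant of $Z$ is at most $j!\,M$. Thus $\bar Z\le M$, $\sigma^2\le2M$, and
\[
\E(Z-\bar Z)^4\le24M+3\sigma^4\le36M^2 .
\]
Since $e^{-z}-1+z\le z^2/2$ for $z\ge0$, (F4) also gives $\E e^{-\eta(Z-\bar Z)}\le e^{\eta^2\sigma^2/2}\le e^{\eta^2M}$.

For a lower bound on the variance, use \eqref{eq:tail} at $t=1/2$ and $h(1/2)=1/8$:
\[
\sigma^2\ge\frac M{64}\Big(1-\frac1d\Big)^{d/2}\ge\frac M{128}.
\]
Now fix $t\in\R$ and put $b=\bar Z-t$. Then $\E(Z-t)^2=\sigma^2+b^2$, while
\[
\E(Z-t)^4\le8(36M^2+b^4)\le C(\sigma^2+b^2)^2 .
\]
By the Paley--Zygmund inequality, $(Z-t)^2>(\sigma^2+b^2)/2\ge M/256$ with probability bounded below by an absolute constant.
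\end{proof}

\subsection{Proof of Lemma \ref{lem:regular}}

We need bounds that hold simultaneously for all points and all directions. We obtain them by the PAC-Bayesian smoothing method \cite{catoni,oliveira}, which loses no logarithmic factor.

\begin{proof}
By stationarity we may take $x=0$.

\textbf{Step 1: an exponential moment.}
For $z\in\R^d$ and $|v|\le2$, define
\[
\psi_\xi(z,v)=\mathbf 1\{\ell_\xi(z)\ge-3\}\Big(\frac{\ell_\xi(z)+4}4+\frac{\ip{z-\xi}v^2}{64}\Big),
\qquad Y(z,v)=\sum_{\xi\in\Xi}\psi_\xi(z,v).
\]
All terms are nonnegative. If $\ell_\xi(z)\ge-3$, then $|z-\xi|^2\le d+6\le4d$.

Let $\zeta$ be uniform on the unit sphere. The even moments of $\sqrt d\,\zeta_1$ are at most those of a standard Gaussian, so $\E e^{d\zeta_1^2/4}\le\sqrt2$. Hence the average of $\exp(\ip{z-\xi}v^2/64)$ over any sphere about $z$ of radius at most $2\sqrt d$ is at most $\sqrt2$. Polar coordinates and \eqref{eq:domination} give
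\[
\int(e^{\psi_\xi(z,v)}-1)\,d\lambda(\xi)\le\sqrt2\,M\int_{-3}^\infty e^{(t+4)/4}e^{-t}\,dt\le50M .
\]
By (F4), $\E e^{Y(z,v)}\le e^{50M}$.

Let $\pi_0=\mathsf N(0,I/d)\otimes\mathrm{Unif}(B(0,2))$. By Markov's inequality, $\int e^Yd\pi_0\le e^{(50+A)M}$ with probability at least $1-e^{-AM}$. We work on this event from now on. By (F5),
\begin{equation}\label{eq:pac}
\int Y\,d\pi\le(50+A)M+\KL(\pi\,\|\,\pi_0)\qquad\text{for all }\pi .
\end{equation}

\textbf{Step 2: removing the smoothing.}
Fix $y\in\R^d$ and a unit vector $\omega$. Let $\Xi_y=\{\xi\in\Xi:\ell_\xi(y)\ge0\}$. Put $z=y+g/\sqrt d$ with $g\sim\gamma$, so that
\[
\ell_\xi(z)=\ell_\xi(y)-\frac{\ip{y-\xi}g}{\sqrt d}-\frac{|g|^2}{2d}.
\]
For $\xi\in\Xi_y$ we have $|y-\xi|\le\sqrt d$. The three conditions
\[
|g|^2\le4d,\qquad\ip{y-\xi}g\le\sqrt d,\qquad\ip g\omega\ip{y-\xi}\omega\ge0
\]
fail with probabilities at most $1/4$, $1/6$ and $1/2$. They therefore hold together with probability at least $1/12$. When they do,
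\begin{equation}\label{eq:unsmooth}
\ell_\xi(z)\ge\ell_\xi(y)-3,\qquad\ip{z-\xi}\omega^2\ge\ip{y-\xi}\omega^2 .
\end{equation}

First apply \eqref{eq:pac} to $\pi=\mathsf N(y,I/d)\otimes\mathrm{Unif}(B(0,2))$. Its divergence from $\pi_0$ is $d|y|^2/2$. By \eqref{eq:unsmooth}, each $\xi\in\Xi_y$ contributes at least $(\ell_\xi(y)+1)/48$ to $\int Y\,d\pi$.

Next apply \eqref{eq:pac} to $\pi=\mathsf N(y,I/d)\otimes\mathrm{Unif}(B(\omega,1))$. Its divergence from $\pi_0$ is $d|y|^2/2+d\log2$. By Jensen's inequality in $v$ and \eqref{eq:unsmooth}, each $\xi\in\Xi_y$ contributes at least $\ip{y-\xi}\omega^2/768$.

Put $C_1=768(51+A)$ and recall that $M\le d$. We have shown that, for all $y$ and all unit vectors $\omega$,
\begin{align}
|\Xi_y|+Z(y)\le\sum_{\xi\in\Xi_y}(1+\ell_\xi(y))&\le C_1(M+d|y|^2),\label{eq:count}\\
\sum_{\xi\in\Xi_y}\ip{y-\xi}\omega^2&\le C_1d\,(1+|y|^2).\label{eq:gram}
\end{align}

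\textbf{Step 3: the two quadratic bounds.}
Put $R(y)=Z(y)-Z(0)-\ip{\nabla Z(0)}y$. We have
\[
\ell_\xi(y)-\ell_\xi(0)=\ip\xi y-\frac{|y|^2}2,\qquad
\nabla Z(0)=\sum_{\xi\in\Xi_0}h'(\ell_\xi(0))\,\xi .
\]
Convexity of $h$ and \eqref{eq:count} at the origin give
\[
R(y)\ge-\frac{|y|^2}2\sum_{\xi\in\Xi_0}h'(\ell_\xi(0))\ge-\frac{C_1M}2|y|^2 .
\]

For the upper bound, write $y=|y|\omega$. The function $r\mapsto Z(r\omega)$ is $C^1$ and piecewise $C^2$. For $0\le r\le1$, its second derivative is at most
\[
\sum_{\xi\in\Xi_{r\omega}}\ip{r\omega-\xi}\omega^2\le2C_1d
\]
by \eqref{eq:gram}. Hence $R(y)\le C_1d|y|^2$ when $|y|\le1$.

When $|y|\ge1$, \eqref{eq:count} gives $Z(y)\le2C_1d|y|^2$. The Cauchy--Schwarz inequality gives
\[
|\ip{\nabla Z(0)}\omega|\le|\Xi_0|^{1/2}\Big(\sum_{\xi\in\Xi_0}\ip\xi\omega^2\Big)^{1/2}\le C_1d .
\]
Since $Z(0)\ge0$, we get $R(y)\le3C_1d|y|^2$. Thus \eqref{eq:regular} holds with $C_0=6C_1$.
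\end{proof}

\subsection{Proof of Lemma \ref{lem:extension}}

We use the convex envelope formula of Azagra, Le Gruyer and Mudarra \cite{azagra}, and check that it preserves nonnegativity.

\begin{proof}
Let $G$ be the set of regular points. If $G$ is empty, take $\tilde Z=0$. Otherwise put $b=C_0M$, $L=C_0(M+d)$ and $W=Z+b|\cdot|^2/2$. For $x\in G$, define
\[
\alpha_x(y)=W(x)+\ip{\nabla W(x)}{y-x},\qquad Q_x(y)=\alpha_x(y)+\frac L2|y-x|^2 .
\]
Condition \eqref{eq:regular} says that $\alpha_x\le W\le Q_x$ on $\R^d$.

Let $\tilde W$ be the largest convex function below $\inf_{x\in G}Q_x$. The functions $\alpha_x$ and $b|\cdot|^2/2$ are convex and lie below $W$. Therefore
\[
\max\big(\alpha_x,\ b|\cdot|^2/2\big)\le\tilde W\le Q_x\qquad\text{for all }x\in G .
\]
In particular, $\tilde W$ is finite and equals $W$ on $G$.

The conjugate of $\tilde W$ is $\sup_{x\in G}Q_x^*$. Each $Q_x^*-|\cdot|^2/(2L)$ is affine, so this conjugate is $1/L$-strongly convex. By (F3), $0\preceq\nabla^2\tilde W\preceq LI$. The function $\tilde Z=\tilde W-b|\cdot|^2/2$ has the required properties. It depends measurably on $\Xi$, because $G$ is a random closed set and $Q_x$ is continuous in $x$.
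\end{proof}

\section{Estimates for transport maps}\label{app:upper}

We first record an integration by parts formula. Let $p=e^{-V}\in\cP_{d,\kappa}$ and let $u$ be a Lipschitz vector field. The field $g=u\circ T_p^{-1}$ is Lipschitz and $p$ has Gaussian decay, so $\int\ip{\nabla V}g\,p\,dx=\int(\operatorname{div}g)\,p\,dx$. Changing variables by $T_p$ gives
\begin{equation}\label{eq:ibp}
\int\ip{S_p}u\,d\gamma=\int\tr\big(Du\,(DT_p)^{-1}\big)\,d\gamma .
\end{equation}

\subsection{Proof of Lemma \ref{lem:score}}

The argument compares $T_p$ with its translates, following \cite{cordero,kolesnikov}.

\begin{proof}
Write $T=T_p$ and $S=S_p$. For $z\in\R^d$, put $T^z=T(\cdot+z)$ and $S^z=S(\cdot+z)$. The change of variables formula gives, for almost every $x$,
\[
V(T(x))=\frac{|x|^2}2+\frac d2\log(2\pi)+\log\det DT(x).
\]
Subtract this identity at $x$ from the same identity at $x+z$, and integrate:
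\[
\int\big(V(T^z)-V(T)\big)\,d\gamma=\frac{|z|^2}2+\int\log\det\big(DT^z(DT)^{-1}\big)\,d\gamma .
\]
The matrix $DT^z(DT)^{-1}$ is a product of two positive definite matrices, so its eigenvalues are positive. Its log-determinant is therefore at most $\tr((DT^z-DT)(DT)^{-1})$. Applying \eqref{eq:ibp} to $u=T^z-T$, we obtain
\[
\int\big(V(T^z)-V(T)-\ip{\nabla V(T)}{T^z-T}\big)\,d\gamma\le\frac{|z|^2}2 .
\]
By (F3), the integrand is at least $|S^z-S|^2/(2\kappa)$. Hence $\|S^z-S\|^2\le\kappa|z|^2$.

The field $S$ is Lipschitz. Letting $z\to0$ along the $i$-th coordinate axis, dominated convergence gives $\|\partial_iS\|^2\le\kappa$. Summing over $i$ gives $\|DS\|^2\le\kappa d$. Finally, $\int S\,d\gamma=0$ by \eqref{eq:ibp} with constant $u$. Thus (F2) with $m=1$ gives $\|S\|^2\le\|DS\|^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pairing}}

\begin{proof}
Write $A=DT_p$ and $B=DT_q$, so that $Du=A-B$. Apply \eqref{eq:ibp} to both $q$ and $p$, and use $B^{-1}-A^{-1}=B^{-1}(A-B)A^{-1}$:
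\[
\Delta=\int\tr\big((A-B)(B^{-1}-A^{-1})\big)\,d\gamma
=\int\big\|B^{-1/2}(A-B)A^{-1/2}\big\|_{\HS}^2\,d\gamma .
\]
The matrices $A$ and $B$ are symmetric and satisfy $0\prec A,B\preceq I$. The last integrand is therefore at least $\|A-B\|_{\HS}^2$, which proves $\|Du\|^2\le\Delta$.

For the second claim, write $p=e^{-V}$ and $q=e^{-W}$. Then
\begin{align*}
\KL(p\,\|\,q)+\KL(q\,\|\,p)
&=\int(W-V)(T_p)\,d\gamma+\int(V-W)(T_q)\,d\gamma\\
&=\int\big(W(T_p)-W(T_q)\big)\,d\gamma+\int\big(V(T_q)-V(T_p)\big)\,d\gamma .
\end{align*}
By (F3), the first integrand in the last line is at most $\ip{S_q}u+\kappa|u|^2/2$, and the second is at most $-\ip{S_p}u+\kappa|u|^2/2$. Their integrals sum to at most $\Delta+\kappa\|u\|^2$.
\end{proof}

\end{document}
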